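# Neuro-Relational Programs: A Shorter Route to FOCQ and Uniform TC⁰

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neuro-Relational Programs (NRPs) are non-recursive Datalog programs whose facts carry real vectors. Soeteman, ten Cate, Funk, Kimelfeld, Lutz and Schönherr proved that NRPs with ReLU networks express exactly the queries of the counting logic FOCQ, and that they capture uniform TC⁰ on ordered classical databases. We give a simpler proof of this characterization. Once absent facts are read as zero, one equation describes all rules and yields both translations between programs and terms. A second identity removes number variables from first-order logic with counting in a single induction, and no translation in the opposite direction is needed. We also give a new, short proof of the same authors' separation of frontier-guarded from monadic NRPs. It uses products of cliques and shows that the separation already holds on vertex-transitive simple graphs.

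## 1 Introduction

Neural models over relational data alternate between two kinds of steps. They collect vectors along joins, and they pass the collected vectors through a network. The Neuro-Relational Programs of Soeteman et al. [13] express both kinds of steps as Datalog-style rules, so their power can be measured against logics and complexity classes.

In this paper, we reprove the main theorem of [13], which determines that power for programs with ReLU networks and simple acceptance policies. It has three parts (Theorems 6.1, 6.3 and 6.4 there, with Corollaries 6.5 and 6.6):

- Over arbitrary databases with real embeddings, these programs compute exactly the queries definable in *FOCQ*.
- Over ordered classical databases, the programs, FOCQ and the counting logic *FO+C* all capture *uniform TC⁰*.
- Over ordered databases with rational embeddings, the programs and FOCQ are strictly weaker than uniform TC⁰.

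The second part answers a question raised for the language Lara [1]. We prove all three parts in full (Section 4). We use no lemma of [13], and the outside results that we need come from the papers on which [13] also relies.

The closest work is the original proof, which is the only other one we know. We simplify it in three places.

1. **Programs and terms.** The original keeps a fact for every tuple at every subterm, and simulates concatenation of embeddings to implement addition and maximum. We allow facts of value zero to be absent. Each operation on terms then becomes one rule, and concatenation is not needed.
2. **From FO+C to FOCQ.** The original makes three passes. It bounds the number variables using their dependency graph, encodes them by tuples (treating one-element structures separately), and translates the result. We substitute terms for number variables, in one induction that covers all domain sizes.
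3. **From FOCQ to FO+C.** The original simulates signed rational arithmetic with natural numbers. We drop this translation, since the circuit upper bound, which is needed anyway, closes a cycle of inclusions.

The longest proof in [13] concerns a different result, the separation of frontier-guarded from monadic programs (Theorem 5.14 there). It uses a Weisfeiler–Leman test, block decompositions and an iterated gluing construction. We replace it by two elementary lemmas (Section 5), independently of the main theorem. We do not revisit the results of [13] on zero-ary programs, homomorphism networks or row identifiers.

## 2 Related Work

Several of our ingredients have earlier sources.

*Annotated databases.* Reading absent tuples as zero, joins as products, and unions and projections as sums is the semiring semantics of Green, Karvounarakis and Tannen [8]. Geerts et al. [7] use it to relate a matrix language with summation to relational algebra, and our translation of terms into rules is of the same kind. Our translation of rules into terms is that of [13], condensed into one equation.

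*Counting logics and circuits.* The logical description of uniform TC⁰ is due to Barrington, Immerman and Straubing [2]. We use it in Grohe's formulation [9]. Representing polynomially bounded numbers by tuples is classical [12]. The circuit upper bound is a standard application of known arithmetic [3, 11], and Grohe [10, Theorem 3.9] states it for the richer logic FO(SUM). The query witnessing strictness is taken from [13].

*Homomorphism counts.* Chen et al. [4] showed that finitely many homomorphism counts can fail to determine a first-order property. Graph families with polynomial homomorphism counts were studied by de la Harpe and Jaeger [5] and by Garijo, Goodall and Nešetřil [6], whose examples include products of two cliques. The cancellation between even and odd subsets in Section 5 is a classical solution of the Prouhet–Tarry–Escott problem. It also appears in [13], applied to different databases.

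## 3 Neuro-Relational Programs

We recall the model of [13]. A *schema* is a finite set of relation symbols $R[k]\langle d\rangle$, each with an arity $k\ge0$ and a dimension $d\ge0$. An *e-database* $D$ is a finite set of facts $R(\mathbf a)$, each carrying one *embedding* in $\mathbb R^d$. The constants occurring in $D$ form its active domain $\mathrm{adom}(D)$. Relations of dimension $0$, and databases consisting of them, are *classical*.

*NRP syntax and semantics.* An NRP is a finite sequence of rules. Each rule defines a fresh relation, called an *IDB*, from input relations and earlier IDBs. Below, variables may repeat within a tuple, $\ell\ge0$, and $h$ ranges over assignments of elements of $\mathrm{adom}(D)$ to the variables of the rule.

1. In a *conjunction rule* $R(\mathbf x)\Leftarrow S^1(\mathbf x_1)\wedge\dots\wedge S^\ell(\mathbf x_\ell)$, every head variable occurs in the body. The dimension of $R$ is the largest dimension in the body, or $0$ if $\ell=0$. A *match* is an $h$ that makes every body atom a fact. It derives $R(h(\mathbf x))$ and contributes the vector whose $j$-th entry is the product of the $j$-th entries of those body embeddings that have one. The embedding of a derived fact is the sum of the contributions to it.
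2. In a *disjunction rule* $R(\mathbf x)\Leftarrow S^1(\mathbf x)\vee\dots\vee S^\ell(\mathbf x)$, all dimensions agree. The rule derives $R(h(\mathbf x))$ if some $S^i(h(\mathbf x))$ is a fact, and sums the embeddings over all such $i$.
3. A *transformation rule* $R(\mathbf x)\langle\mu\rangle\Leftarrow S(\mathbf x)$ derives $R(h(\mathbf x))$ with embedding $\mu(\mathbf e)$ if $S(h(\mathbf x))$ is a fact with embedding $\mathbf e$.

The program is *ReLU-FFN-based* if every $\mu$ is a composition of rational affine maps and coordinatewise applications of $\mathrm{ReLU}(e)=\max(e,0)$.

*Shorthand notations.* For $q\in\mathbb Q$, the fact $\mathrm{True}_q()$ has embedding $(q)$. It is obtained from an empty conjunction by a constant transformation. The classical unary relation $\mathrm{adom}$ holds of all active elements. It is obtained by erasing the input embeddings, projecting to each position, and taking the disjunction.

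*NRP queries.* A $k$-ary *flat query* maps each $D$ to a subset of $\mathrm{adom}(D)^k$. A *gated* NRP is a program together with an acceptance policy $P\colon\mathbb R^d\to\{0,1\}$. It returns those tuples of its last IDB whose embedding $P$ accepts. It is *simply-gated* if $P$ is a Boolean combination of tests $e_j>0$.

### 3.1 One Equation for All Rules

We view an input relation or IDB $R[k]\langle d\rangle$ as a family of functions on $\mathrm{adom}(D)^k$. If $R(\mathbf a)$ is a fact with embedding $\mathbf e$, then
$$(R_0(\mathbf a),R_1(\mathbf a),\dots,R_d(\mathbf a))=(1,e_1,\dots,e_d).$$
If $R(\mathbf a)$ is absent, all these values are $0$. For $j>d$, we let $R_j$ stand for $R_0$.

**Proposition 3.1.** *Consider a rule with variables $\mathbf z$ and a head $R(\mathbf x)$ of dimension $d$. For $0\le j\le d$, let $B_j$ be*
$$\prod_i S^i_j(\mathbf x_i),\qquad \sum_i S^i_j(\mathbf x),\qquad\text{or}\qquad S_0(\mathbf x)\cdot\mu_j\big(S_1(\mathbf x),\dots,S_{d'}(\mathbf x)\big),$$
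*according to the type of the rule. Here $d'$ is the dimension of $S$, and $\mu_0=1$. Put*
$$V_j(\mathbf u)=\sum_{\mathbf z}\Big(B_j\cdot\prod_i\mathbb 1_{u_i=x_i}\Big),\tag{1}$$
*where $\mathbf z$ ranges over the active domain. Then $R_0=\min(1,V_0)$, and $R_j=V_j$ for $1\le j\le d$.*

*Proof.* In a conjunction rule, an assignment that is not a match makes some factor of $B_j$ zero. For a match, $B_0=1$, and for $j\ge1$ the atoms of dimension below $j$ give the factor $1$. So $V_0(\mathbf u)$ counts the matches deriving $R(\mathbf u)$, and $V_j(\mathbf u)$ sums their contributions.

In the other two rule types, at most one assignment sends $\mathbf x$ to $\mathbf u$. If it derives the head, then $B_0$ is a positive integer and $(B_1,\dots,B_d)$ is the embedding. Otherwise all $B_j$ vanish. ∎

## 4 Descriptive Complexity of ReLU-FFN-based NRPs

### 4.1 FOCQ

A *weighted structure* has a finite domain $A$ and interprets each $k$-ary symbol $W$ as a function $A^k\to\mathbb R$. It is *Boolean* if all values lie in $\{0,1\}$, and *rational* if they lie in $\mathbb Q$. The terms of FOCQ are
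$$\theta::=q\mid\mathbb 1_{x=y}\mid W(\mathbf x)\mid\theta+\theta\mid\theta\cdot\theta\mid\textstyle\sum_x\theta\mid\max(\theta,\theta)\qquad(q\in\mathbb Q).$$
They have the evident real values, with $\sum_x$ ranging over $A$. Sums over tuples are iterated sums. Formulas are Boolean combinations of comparisons $\theta>\theta'$.

Subtraction, $\min$ and $\mathrm{ReLU}$ are definable. Conversely, $\max(\theta,\theta')=\theta+\mathrm{ReLU}(\theta'-\theta)$, so in inductions on terms we take $\mathrm{ReLU}$ as primitive in place of $\max$.

### 4.2 Neuro-Relational Programs and FOCQ

A formula is evaluated on an e-database $D$ through the structure $\mathcal A_D$. Its domain is $\mathrm{adom}(D)$, and it has the functions $R_0,\dots,R_d$ for each input relation $R[k]\langle d\rangle$.

**Theorem 4.1.** *Simply-gated ReLU-FFN-based NRPs and FOCQ formulas express the same flat queries.*

Both directions follow from Proposition 3.1. The right-hand side of (1) is a term, and each operation on terms is a special case of it. The complete proof is in Appendix A.

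### 4.3 Relation to FO+C and TC⁰

A structure or database is *ordered* if a distinguished classical relation $\preceq$ is a reflexive linear order on its domain. We encode an ordered rational structure and a tuple by listing the domain size in unary, the weights in lexicographic order, and the positions of the tuple's entries in binary. Weights are fractions of binary integers, padded to a common length. The proof in [13] assumes that the fractions are in lowest terms, but our circuits work without this assumption.

A flat query is in *uniform TC⁰* if dlogtime-uniform threshold circuits of constant depth and polynomial size recognize the encodings of its structure–answer pairs. We use two published results. The logic FO+C is recalled in Appendix B.1.

**Fact I** ([2]; see [9, Theorem 3.3]). *Over ordered Boolean structures, every flat query in uniform TC⁰ is definable in FO+C.*

**Fact II** ([2, 3, 11]). *Comparison, multiplication, division, iterated addition and iterated multiplication of binary integers are computable in uniform TC⁰.*

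Fact I is usually stated for sentences. The version for queries follows by marking the entries of the tuple with singleton relations.

**Theorem 4.2.** *Over ordered Boolean structures, FOCQ, FO+C and uniform TC⁰ give the same class of flat queries.*

**Theorem 4.3.** *Over ordered rational structures, every flat query definable in FOCQ is in uniform TC⁰, and the converse fails.*

Appendix B proves both theorems through the cycle
$$\mathrm{FO{+}C}\ \subseteq\ \mathrm{FOCQ}\ \subseteq\ \text{uniform }\mathrm{TC}^0\ \subseteq\ \mathrm{FO{+}C}.$$
For the first inclusion, the position of a tuple among all tuples of its length is the value of a term. A sum over numbers thus becomes a sum over tuples, with this term substituted for the number. The second inclusion holds for all rational structures, and the third is Fact I.

### 4.4 Putting everything together

**Corollary 4.4.** *Simply-gated ReLU-FFN-based NRPs compute exactly the flat queries in uniform TC⁰ over ordered classical databases. Over ordered e-databases with rational embeddings, they compute a proper subclass of the flat queries in uniform TC⁰.*

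*Proof.* We encode $D$ by $\mathcal A_D$. Up to isomorphism, ordered classical databases correspond exactly to ordered Boolean structures, so the first claim follows from Theorems 4.1 and 4.2.

An ordered rational structure has the form $\mathcal A_D$ exactly when each $R_0$ is Boolean and each $R_j$ vanishes wherever $R_0$ does. This is an FOCQ condition. The second claim therefore follows from Theorems 4.1 and 4.3, as the witness in Appendix B.2 uses only structures of this form. ∎

## 5 Monadic and Frontier-Guarded Programs

In this section, transformations and acceptance policies are arbitrary functions. An NRP is *monadic* if its IDBs have arity at most $1$ and every body atom of higher arity is classical. It is *frontier-guarded* if the head variables of each rule, when there are any, occur together in a body atom. Monadic programs are clearly frontier-guarded.

**Theorem 5.1.** *Gated frontier-guarded NRPs compute strictly more flat queries than gated monadic NRPs. The first-order query*
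$$\varphi(x)=\exists y\,\big(E(x,y)\wedge\neg\exists z\,(E(x,z)\wedge E(y,z))\big)$$
*over the classical schema $\{E[2]\langle0\rangle\}$ separates them, even on vertex-transitive simple graphs.*

This is the query of [13] with its unary predicate removed. It says that some edge at $x$ lies in no triangle.

On a vertex-transitive graph, a monadic program treats all vertices alike, so it sees only finitely many homomorphism counts. For a Cartesian product of cliques, the counts of small connected graphs per vertex depend only on the first few power sums of the clique sizes. These sums do not reveal whether some clique has size $2$, whereas $\varphi$ does. Appendix C gives the proof.

## 6 Conclusion

Beyond known facts about threshold circuits, the characterization of ReLU-FFN-based NRPs rests on two identities: equation (1) for rules, and equation (2) below for bounded sums. The separation of the monadic fragment rests on symmetry. Its proof uses no property of sums or products of embeddings, so it also applies to monadic programs with arbitrary aggregation and combination functions.

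## A Proofs for Section 4.2

We prove the two directions of Theorem 4.1.

### A.1 Translation from NRP to FOCQ

Terms are closed under substitution of variables, rational affine combinations, $\mathrm{ReLU}$ and $\min$. The functions $R_j$ of an input relation are atomic terms. By Proposition 3.1 and induction along the program, the functions $R_j$ of every IDB are defined by terms as well.

Let $R$ be the last IDB. The query is defined by the conjunction of $R_0(\mathbf u)>0$ with the acceptance policy, in which each test $e_j>0$ is replaced by $R_j(\mathbf u)>0$. ∎

### A.2 Translation from FOCQ to NRP

**Lemma A.1.** *Let $\theta$ be a term, and let $\mathbf x$ be a list of distinct variables that includes its free variables. Some ReLU-FFN-based NRP has an IDB $S$ of dimension $1$ with $S_1(\mathbf x)=\theta$ on every e-database.*

The fact $S(\mathbf a)$ may be absent where $\theta$ is zero. For this reason empty sums, and in particular empty active domains, need no special treatment.

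*Proof.* We use induction on $\theta$, for all $\mathbf x$ at once. The atomic terms $q$, $\mathbb 1_{u=v}$ and $R_j(\mathbf u)$ are the values of the atoms $\mathrm{True}_q()$, $\mathrm{Eq}(u,v)$ and $R^{(j)}(\mathbf u)$, where
$$\mathrm{Eq}(z,z)\Leftarrow\mathrm{adom}(z)\wedge\mathrm{True}_1(),\qquad R^{(j)}(\mathbf z)\langle\mathbf e\mapsto e_j\rangle\Leftarrow R(\mathbf z).$$
Here $\mathbf z$ has no repetitions and $e_0=1$.

For a compound term, let $T$ and $T'$ be the IDBs of its immediate subterms. In the case of $\sum_y$, first rename $y$ so that it is not in $\mathbf x$, and use the list $(\mathbf x,y)$ for the subterm. In each case one rule suffices:

| Term | Rule |
|---|---|
| atomic, with atom $\alpha$ | $S(\mathbf x)\Leftarrow\alpha\wedge\bigwedge_i\mathrm{adom}(x_i)$ |
| $\tau+\tau'$ | $S(\mathbf x)\Leftarrow T(\mathbf x)\vee T'(\mathbf x)$ |
| $\tau\cdot\tau'$ | $S(\mathbf x)\Leftarrow T(\mathbf x)\wedge T'(\mathbf x)$ |
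| $\sum_y\tau$ | $S(\mathbf x)\Leftarrow T(\mathbf x,y)$ |
| $\mathrm{ReLU}(\tau)$ | $S(\mathbf x)\langle\mathrm{ReLU}\rangle\Leftarrow T(\mathbf x)$ |

Each row is correct by Proposition 3.1. In the last row, $T_0\cdot\mathrm{ReLU}(T_1)=\mathrm{ReLU}(T_1)$, because $T_1$ vanishes wherever $T_0$ does. ∎

Now write a given formula $\phi(\mathbf x)$ as a Boolean combination of comparisons $\tau_1>0,\dots,\tau_m>0$, and put $\tau_0=0$. Let $S^i$ be the IDB constructed for $\tau_i$ and $\mathbf x$. By the first row of the table, $S^0$ contains every tuple over the active domain. Let $\mathbf b_1,\dots,\mathbf b_m$ be the unit vectors of $\mathbb R^m$, let $\mathbf b_0=\mathbf 0$, and add the rules
$$U^i(\mathbf x)\langle e\mapsto e\,\mathbf b_i\rangle\Leftarrow S^i(\mathbf x)\quad(0\le i\le m),\qquad\mathrm{Ans}(\mathbf x)\Leftarrow U^0(\mathbf x)\vee\dots\vee U^m(\mathbf x).$$
Then $\mathrm{Ans}$ contains every tuple, with embedding $(\tau_1,\dots,\tau_m)$. The Boolean combination in $\phi$ is the required acceptance policy. This proves Theorem 4.1. ∎

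## B Proofs for Section 4.3

### B.1 First-order Logic with Counting

The logic FO+C [9] has element variables $x$ and number variables $y$, the latter ranging over $\mathbb N$. Its formulas are built with $\neg$ and $\wedge$ from relational atoms, equalities $x=x'$, and comparisons $\beta\le\beta'$ of number terms. Number terms are built from $0$, $1$ and number variables by $+$, $\cdot$ and counting. If formulas are given the values $0$ and $1$, the meaning of a counting term is
$$\#(\mathbf x,\,y_1<\beta_1,\dots,y_\ell<\beta_\ell).\phi\;=\;\sum_{\mathbf x}\ \sum_{y_1<\beta_1}\cdots\sum_{y_\ell<\beta_\ell}\phi .$$
The bound $\beta_i$ may depend on $\mathbf x$, on $y_1,\dots,y_{i-1}$, and on outer variables. Queries are defined by formulas without free number variables.

Write $[\chi\le\chi']$ for the truth value of a comparison. Conjunction is multiplication, and $\neg\phi$ is $[\phi\le0]$. Hence every formula and number term of FO+C is an $\mathbb N$-valued *counting expression*, generated by
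$$\chi::=0\mid1\mid y\mid W(\mathbf x)\mid\mathbb 1_{x=x'}\mid\chi+\chi\mid\chi\cdot\chi\mid[\chi\le\chi]\mid\textstyle\sum_x\chi\mid\sum_{y<\chi}\chi .$$

### B.2 Proof of Theorems 4.2 and 4.3

Call an FOCQ term *natural* if all its values on ordered Boolean structures lie in $\mathbb N$.

**Lemma B.1.** *Let $\chi$ be a counting expression with free number variables among $\mathbf y$, and let $\mathbf t$ be a tuple of natural terms of the same length. There is a natural term $\chi\{\mathbf t\}$ whose value, on every ordered Boolean structure, is that of $\chi$ with $\mathbf y$ set to the values of $\mathbf t$.*

*Proof.* We use induction on the size of $\chi$, for all $\mathbf y$ and $\mathbf t$ at once, renaming bound variables to avoid clashes. Put $y_i\{\mathbf t\}=t_i$. The other atoms are already terms, and the translation commutes with $+$, $\cdot$ and $\sum_x$. For natural terms $s$ and $s'$, the comparison $[s\le s']$ is the term $\mathrm{ReLU}(1-\mathrm{ReLU}(s-s'))$.

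It remains to translate $\sum_{y<\beta}\psi$. Let $s=\beta\{\mathbf t\}$. On Boolean structures of size $n$, every term is bounded in absolute value by a polynomial in $n$. Indeed, atoms are bounded by constants, and bounds add under $+$, multiply under $\cdot$, are preserved by $\mathrm{ReLU}$, and gain a factor $n$ under $\sum_x$. We can therefore fix integers $C,L\ge1$ with $s\le C+n^L$ for all $n\ge0$.

The size $n$ is the term $\sum_w1$. For fresh variables $\mathbf z=(z_1,\dots,z_L)$, the natural term
$$\mathrm{pos}(\mathbf z)=\sum_{i=1}^L n^{i-1}\cdot\Big(\big(\textstyle\sum_w(w\preceq z_i)\big)-1\Big)$$
reads $\mathbf z$ as a numeral in base $n$. It is a bijection from $A^L$ to $\{0,\dots,n^L-1\}$. For each natural term $u$, the induction hypothesis gives a natural term $g(u)=[u+1\le s]\cdot\psi\{\mathbf t,u\}$. Define
$$\Big(\sum_{y<\beta}\psi\Big)\{\mathbf t\}\;=\;g(0)+\dots+g(C-1)+\sum_{\mathbf z}g\big(C+\mathrm{pos}(\mathbf z)\big).\tag{2}$$
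The arguments of $g$ run exactly once through the natural numbers below $C+n^L$, and the first factor of $g$ retains exactly those below $s$. So (2) has the required value. ∎

**Lemma B.2.** *Over ordered rational structures, every FOCQ formula defines a query in uniform TC⁰.*

*Proof.* The circuit first rejects ill-formed strings. For each subterm, it computes the table of all its values as integer numerators over one positive denominator.

Input weights $p_i/q_i$, with $q_i>0$, get the denominator $\prod_iq_i$ and the numerators $p_i\prod_{j\ne i}q_j$. Tables for constants and equalities are immediate. The remaining tables are given by
$$\frac pq+\frac{p'}{q'}=\frac{pq'+p'q}{qq'},\qquad\frac pq\cdot\frac{p'}{q'}=\frac{pp'}{qq'},\qquad\mathrm{ReLU}\Big(\frac pq\Big)=\frac{\mathrm{ReLU}(p)}q,\qquad\sum_a\frac{p_a}q=\frac{\sum_ap_a}q.$$
Each stage applies operations from Fact II to polynomially many entries in parallel, and the number of stages depends only on the formula. The composition is thus in uniform TC⁰. Finally, the circuit selects the entries for the input tuple and decides each comparison $\theta>\theta'$ from the sign of the numerator of $\theta-\theta'$. ∎

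*Proof of Theorem 4.2.* By Lemma B.1, an FO+C formula $\phi$ without free number variables is equivalent to the FOCQ formula $\phi\{\}>0$. By Lemma B.2, queries definable in FOCQ are in uniform TC⁰. By Fact I, queries in uniform TC⁰ are definable in FO+C. ∎

*Proof of Theorem 4.3.* The containment is Lemma B.2. For strictness, let $D_r$ consist of the fact $a\preceq a$ and a fact $R(a)$ with embedding $(r)$. The query "$R_1(x)$ is an even integer" is in uniform TC⁰ by Fact II.

On $\mathcal A_{D_r}$, every term agrees with a polynomial in $r$ for all sufficiently large $r$. This follows by induction, since $\sum_x$ has a single summand and a polynomial eventually has constant sign. Every formula therefore has a constant truth value for large $r$, so no formula defines the query. ∎

## C Proofs for Section 5

Graphs are finite, undirected and loop-free. A graph without isolated vertices is viewed as a classical database with a symmetric relation $E$. We write $\hom(F,G)$ for the number of homomorphisms from $F$ to $G$. For $m\ge1$, we write $G\equiv_mG'$ if $\hom(F,G)=\hom(F,G')$ for all graphs $F$ with at most $m$ vertices. In particular, $G$ and $G'$ then have equally many vertices.

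### C.1 Monadic NRPs on Vertex-Transitive Graphs

**Lemma C.1.** *Let $\Pi$ be a monadic NRP with at most $m$ variables per rule. Let $G\equiv_mG'$ be non-empty vertex-transitive graphs without isolated vertices. Then each IDB of $\Pi$ either is empty on both graphs, or contains all tuples of its arity on both graphs, with one common embedding.*

*Proof.* We use induction along the program. Disjunction and transformation rules have arity at most $1$, so their bodies contain only IDBs, and the claim is inherited.

Consider a conjunction rule. If its body contains an empty IDB or an atom $E(x,x)$, it derives nothing on either graph. Otherwise, let $F$ be the graph whose vertices are the variables of the rule and whose edges are its $E$-atoms. By the induction hypothesis, the matches are exactly the homomorphisms from $F$, and all of them contribute the same vector on both graphs.

A zero-ary head has $\hom(F,G)$ matches in $G$. By vertex-transitivity, a unary head has $\hom(F,G)/|V(G)|$ matches at each vertex. Both numbers are the same for $G'$. ∎

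### C.2 Products of Cliques

**Lemma C.2.** *For every $m\ge1$ there are non-empty vertex-transitive graphs $G\equiv_mG'$ without isolated vertices such that $\varphi$ holds at every vertex of $G$ and at no vertex of $G'$.*

*Proof.* For $\mathbf k=(k_1,\dots,k_N)$ with all $k_i\ge2$, let $H(\mathbf k)$ be the graph on $\mathbb Z_{k_1}\times\dots\times\mathbb Z_{k_N}$ in which two tuples are adjacent if they differ in exactly one coordinate. Translations show that it is vertex-transitive. An edge that changes coordinate $i$ lies in exactly $k_i-2$ triangles. So $\varphi$ holds everywhere if some $k_i=2$, and nowhere otherwise.

Let $F$ be a connected graph with at most $m$ vertices, and fix a root in it. For $S\subseteq E(F)$, let $p_S(k)$ count the maps $V(F)\to\mathbb Z_k$ that send the root to $0$ and separate the endpoints of exactly the edges in $S$. Which edges a map separates depends only on its partition of $V(F)$ into fibres, and a partition with $b$ blocks arises from $\prod_{j=1}^{b-1}(k-j)$ maps sending the root to $0$. Hence $p_S$ is a polynomial of degree below $m$. Since $F$ is connected, $p_\emptyset=1$.

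Sort the homomorphisms $F\to H(\mathbf k)$ that send the root to $\mathbf 0$ by the coordinate $c(e)$ that each edge $e$ changes. Their number is
$$h_F(\mathbf k)=\sum_{c\colon E(F)\to\{1,\dots,N\}}\ \prod_{i=1}^Np_{c^{-1}(i)}(k_i).$$
This is a symmetric polynomial in $\mathbf k$. Each product has at most $|E(F)|\le m^2$ factors other than $1$, so its total degree is at most $r:=m^3$, whatever $N$ is. By the fundamental theorem of symmetric polynomials and Newton's identities, $h_F$ is a polynomial in the power sums $\sum_ik_i^j$ with $1\le j\le r$.

Take $N=2^r$. Let $\mathbf k$ list the numbers $2+|I|$ for the subsets $I\subseteq\{0,\dots,r\}$ of even size, and let $\mathbf k'$ list them for the subsets of odd size. The number $2$ occurs in $\mathbf k$ but not in $\mathbf k'$. For $j\le r$,
$$\sum_ik_i^j-\sum_i(k'_i)^j=\sum_{s=0}^{r+1}(-1)^s\binom{r+1}s(2+s)^j=0,$$
because the $(r+1)$-st finite difference of a polynomial of degree at most $r$ vanishes. Thus $h_F(\mathbf k)=h_F(\mathbf k')$.

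Let $M$ be a common multiple of the numbers of vertices of $H(\mathbf k)$ and $H(\mathbf k')$. Let $G$ and $G'$ be the graphs on $M$ vertices consisting of disjoint copies of $H(\mathbf k)$ and of $H(\mathbf k')$, respectively. Both are vertex-transitive, and $\varphi$ holds everywhere in $G$ and nowhere in $G'$. For connected $F$ with at most $m$ vertices,
$$\hom(F,G)=M\,h_F(\mathbf k)=M\,h_F(\mathbf k')=\hom(F,G').$$
Since homomorphism counts multiply over the components of $F$, we obtain $G\equiv_mG'$. ∎

*Proof of Theorem 5.1.* Consider the frontier-guarded program
$$\begin{aligned}
\mathrm{One}(x,y)&\Leftarrow E(x,y)\wedge\mathrm{True}_1()\\
\mathrm{Tri}(x,y)&\Leftarrow E(x,y)\wedge E(x,z)\wedge E(y,z)\wedge\mathrm{True}_{-1}()\\
\mathrm{Diff}(x,y)&\Leftarrow\mathrm{One}(x,y)\vee\mathrm{Tri}(x,y)\\
\mathrm{Free}(x,y)\langle\mathrm{ReLU}\rangle&\Leftarrow\mathrm{Diff}(x,y)\\
\mathrm{Ans}(x)&\Leftarrow\mathrm{Free}(x,y).
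\end{aligned}$$
On every database, $\mathrm{Ans}_1(x)$ is the number of witnesses $y$ for $\varphi(x)$. With the policy $e_1>0$, the program therefore computes $\varphi$.

Now take a gated monadic NRP with unary output and at most $m$ variables per rule, and let $G,G'$ be as in Lemma C.2. By Lemma C.1, the program returns either all vertices of both graphs or no vertex of either. So it does not compute $\varphi$. ∎
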